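# A SHARP OBSTRUCTION TO LINEAR CONVERGENCE FOR BREGMAN INVERSE STRONGLY MONOTONE INCLUSIONS IN $\ell_p$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in Ax+Bx$ in $\ell_p$ with the kernel $f=\|\cdot\|^p/p$. The operator $A$ is monotone and Bregman inverse strongly monotone, and $B$ is maximal monotone and $\mu$-strongly monotone relative to $f$, where $0<\mu\le1$. For $p=2$ the forward-backward method converges linearly. For every other $p\in(1,\infty)$ we prove that no method which accesses $A$ through its values does so on all such problems. Each method has a problem on which its error after $N$ evaluations is at least $\exp(-K_p(1+\sqrt{\mu N}))$ for all $N$, with probability at least $9/10$ if the method is randomized. A logarithmic Lipschitz-type inequality gives a matching upper bound: for normalized data and small $\varepsilon\le\mu$, the optimal number of evaluations for accuracy $\varepsilon$ has order $\mu^{-1}\log^2(1/\varepsilon)$. Our construction also gives a monotone inclusion in $\ell_p^3$ on which the inertial Halpern method of Oyewole and Reich, with admissible parameters, stays away from the unique solution.

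2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C60.

*Key words and phrases.* Banach space, Bregman distance, lower bound, monotone operator, variational inclusion problem.

## 1. Introduction

Let $E$ be a real reflexive Banach space, let $A:E\to E^*$ be monotone and let $B:E\to2^{E^*}$ be maximal monotone. We ask how fast one can approximate a point $x^*$ satisfying

$$0\in Ax^*+Bx^*. \tag{1.1}$$

In Hilbert space the usual assumption on $A$ is firm nonexpansiveness. Its counterpart for a Legendre function $f$ is *Bregman inverse strong monotonicity* (BISM) [4, 7]:

$$\langle Ax-Ay,\;A^f_1x-A^f_1y\rangle\ge0\quad\forall x,y\in E,\qquad\text{where } A^f_\lambda:=\nabla f^*\circ(\nabla f-\lambda A). \tag{1.2}$$

Ogbuisi and Izuchukwu [12] based a forward-backward method for (1.1) on this assumption. Oyewole and Reich [14] combined their operator with a Halpern anchor, for strong convergence, and an inertial term, for speed.

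A rate of strong convergence requires a further hypothesis, even in Hilbert space. We assume that $B-\mu\nabla f$ is monotone for some $\mu\in(0,1]$. This holds, for instance, when an inclusion is regularized by the anchoring term $\mu(\nabla f-\nabla f(v))$. If $E$ is a Hilbert space and $f=\|\cdot\|^2/2$, then $(I+B)^{-1}(I-A)$ is a contraction with constant $(1+\mu)^{-1}$. Accuracy $\varepsilon$ therefore costs $O(\mu^{-1}\log(1/\varepsilon))$ evaluations of $A$.

Linear rates persist in Bregman geometry for relatively smooth gradients [10] and for relatively Lipschitz operators [6]. Bùi and Combettes [3] proved the convergence of Bregman forward-backward splitting under a three-point condition on $A$. These results suggest that a monotone BISM operator should also permit a linear rate. We know of no earlier lower bound for this class. The direct estimate in $L_p$ shows only that such an operator is Hölder continuous, and the general bounds for Hölder operators are polynomial in $1/\varepsilon$ (see [16]).

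We obtain three results.

(i) In $\ell_p$, $1<p<\infty$, $p\ne2$, with $f=\|\cdot\|^p/p$, no method which accesses $A$ through its values can guarantee an error below $\exp(-K_p(1+\sqrt{\mu N}))$ after $N$ evaluations (Theorem 3.5). The method may be randomized and may know $B$ completely. Moreover, $\lambda A$ is BISM for every $\lambda\in(0,1]$ in our examples.

(ii) If $f$ satisfies the assumptions of [14], has a Hölder gradient on bounded sets and has a Bregman distance which is symmetric up to a constant, then monotone BISM operators are relatively Lipschitz up to a logarithm (Lemma 3.2). In the setting of (i), with normalized data and small $\varepsilon\le\mu$, the optimal cost is consequently of order $\mu^{-1}\log^2(1/\varepsilon)$ (Theorem 4.1).

(iii) The convergence theorem of [14], which does not assume strong monotonicity, fails in $\ell_p^3$, $p\ne2$. It fails even for a monotone $A$ with $\lambda A$ BISM for all $\lambda\in(0,1]$, and for arbitrarily small constant steps (Theorem 5.1).

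The new ingredients are Lemmas 3.2 and 3.4. The algorithm used for (ii) is the operator extrapolation method of Kotsalis, Lan and Li [9], a variant of the method of Malitsky and Tam [11]. We analyze it in the manner of [6, 9, 16]. The auxiliary sequence in Lemma 3.2 has the form of the Bregman iteration of [13], and Lemma 3.4 uses the idea of interconnecting dissipative systems [17]. Shift operators are standard hard instances (see [15]), and the device of hiding random directions behind a dead zone appears in [18].

Section 2 fixes the setting, and Section 3 proves the two bounds. Section 4 applies them. Section 5 contains the three-dimensional example, and Section 6 concludes.

## 2. Preliminaries

On $\mathbb R^k$ we write $|\cdot|$ for the Euclidean norm and $P_Z$ for the Euclidean projection onto a closed convex set $Z$. Nonexpansiveness always refers to this norm. Scalar functions and products act coordinatewise, and $\mathbf 1$ denotes a vector of ones. The normal cone operator of $C$ is $N_C$.

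As in [14], $f:E\to\mathbb R$ is a strongly coercive Legendre function which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Put

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad V_f(x,\xi)=f(x)-\langle\xi,x\rangle+f^*(\xi).$$

We use the following standard facts [2, 5].

- The gradient $\nabla f$ is a continuous bijection with inverse $\nabla f^*$, and $f^*$, $\nabla f$, $\nabla f^*$ are bounded on bounded sets.
- For bounded sequences, $D_f(x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$.
- The function $V_f$ is nonnegative and convex in each variable, and $V_f(x,\nabla f(x))=0$.
- For $\lambda>0$, the resolvent $J^f_{\lambda B}=(\nabla f+\lambda B)^{-1}\circ\nabla f$ is single-valued and everywhere defined.

The three point identity reads

$$\langle\nabla f(x)-\nabla f(y),z-y\rangle=D_f(z,y)+D_f(y,x)-D_f(z,x). \tag{2.1}$$

By strong coercivity, for each $R$ there is $K_R$ such that

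$$\|z-y\|\le K_R(1+D_f(z,y))\qquad(\|y\|\le R,\ z\in E). \tag{2.2}$$

**Definition 2.1.** We call $f$ *regular* if $\nabla f$ is Hölder continuous on bounded sets with some exponent $\eta\in(0,1]$, and there is $\kappa\ge1$ such that $D_f(y,x)\le\kappa D_f(x,y)$ for all $x,y$.

The second condition is studied in [1, 8].

**Remark 2.2.** The function $f=\|\cdot\|^p/p$ is regular on $\ell_p$ and on $L_p$ for $1<p<\infty$. One may take $\eta=\min\{1,p-1\}$. The Bregman distance of the scalar function $|t|^p/p$ is comparable to the symmetric expression $(|s|+|t|)^{p-2}|s-t|^2$, which gives $\kappa$. The same comparison, with Hölder's inequality when $p<2$, shows that on bounded sets

$$\|x-y\|^{\max\{2,p\}}\le K D_f(x,y). \tag{2.3}$$

**Lemma 2.3.** *Let $A:E\to E^*$ be BISM with $\|A0\|\le1$. Then $A$ is continuous. On each ball $\|x\|\le R$, both $A$ and $A_1^f$ are bounded by a constant depending only on $f$ and $R$.*

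*Proof.* Write $J=A^f_1$, so that $A=\nabla f-\nabla f\circ J$. By (1.2),

$$D_f(Jx,Jy)\le\langle\nabla f(Jx)-\nabla f(Jy),Jx-Jy\rangle\le\|\nabla f(x)-\nabla f(y)\|\,\|Jx-Jy\|.$$

The norm of $J0$ is bounded in terms of $f$. Taking $y=0$ and using strong coercivity, we obtain the bound for $J$, and hence for $A$. The same inequality then gives the continuity of $J$, and hence of $A$. □

**Lemma 2.4** (Browder–Minty; [19, Theorem 26.A]). *A continuous monotone operator $G:E\to E^*$ is surjective if $\langle Gx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.*

**Definition 2.5.** For $\mu\in(0,1]$, let $\mathcal P_\mu$ be the class of pairs $(A,B)$ such that

(a) $A:E\to E^*$ is monotone and BISM, and $\|A0\|\le1$;

(b) $B$ is maximal monotone and $B-\mu\nabla f$ is monotone;

(c) (1.1) has a solution $x^*$, necessarily unique, with $\|x^*\|\le1$.

A *method* generates points $x_0,x_1,\dots$, where $x_N$ is a Borel function of $Ax_0,\dots,Ax_{N-1}$ and of a random seed. These functions may depend in any way on $f$, $\mu$ and $B$.

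Thus resolvents, projections and inertial steps are free, and only evaluations of $A$ are counted. If an algorithm reports points other than its query points, we may insert them among the queries, which at most doubles the count.

## 3. Main results

We begin with the upper bound.

**Algorithm 3.1.** Operator extrapolation (cf. [9, 11]).

**Initialization:** Choose $\lambda>0$. Set $\omega=(1+\lambda\mu)^{-1}$ and $x_{-1}=x_0=0$.

**Iterative step:** For $n\ge0$, compute

$$\xi_n=\nabla f(x_n)-\lambda Ax_n-\omega\lambda(Ax_n-Ax_{n-1}),\qquad x_{n+1}=(\nabla f+\lambda B)^{-1}\xi_n.$$

**Lemma 3.2.** *Let $f$ be regular and $R>0$. There is $K=K(f,R)\ge1$ such that every monotone BISM operator $A:E\to E^*$ with $\|A0\|\le1$ satisfies*

$$\langle Ax-Ay,z-y\rangle\le Kt\,\big(D_f(y,x)+D_f(z,y)\big)+e^{-t} \tag{3.1}$$

*whenever $t\ge1$, $\|x\|,\|y\|\le R$ and $z\in E$.*

*Proof.* The constants $K_1,K_2,\dots$ depend only on $f$ and $R$. By Lemmas 2.3 and 2.4, $A+\nabla f$ is surjective. We may therefore set $u_0=x$ and choose $u_k$, $k\ge1$, so that

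$$Au_{k-1}-Au_k=r_k,\qquad\text{where } r_k:=\nabla f(u_k)-\nabla f(y). \tag{3.2}$$

Monotonicity gives $\langle r_k,u_{k-1}-u_k\rangle\ge0$. Since $r_k$ is the gradient at $u_k$ of the convex function $D_f(\cdot,y)$, it follows that

$$D_f(u_k,y)\le D_f(u_{k-1},y)\le\dots\le D_f(x,y). \tag{3.3}$$

By (2.2) and Lemma 2.3, the points $u_k$ and $v_k:=A^f_1u_k$ are bounded in terms of $f$ and $R$.

Next put $s_k=\nabla f(y)-Au_k$. Then $s_k=s_{k-1}+r_k$ and $\nabla f(v_k)=s_{k-1}+2r_k$. Thus $s_k$ is the midpoint of $s_{k-1}$ and $\nabla f(v_k)$. By (1.2), $\langle r_k,v_{k-1}-v_k\rangle\ge0$. Using the convexity of $V_f$ in the first variable and then in the second, we obtain

$$V_f(v_{k-1},s_{k-1})\ge V_f(v_k,s_{k-1})+2\langle r_k,v_{k-1}-v_k\rangle\ge2V_f(v_k,s_k).$$

Hence $V_f(v_k,s_k)\le K_12^{-k}$. For $\|h\|\le1$ we have

$$0\le V_f(v_k+h,s_k)=V_f(v_k,s_k)+\langle r_k,h\rangle+D_f(v_k+h,v_k)\le K_12^{-k}+\langle r_k,h\rangle+K_2\|h\|^{1+\eta}.$$

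Minimizing over $\|h\|=2^{-k/2}$ gives

$$\|r_k\|\le K_32^{-k\eta/2}. \tag{3.4}$$

In particular, $D_f(u_k,y)\le\langle r_k,u_k-y\rangle\to0$. So $u_k\to y$, and (3.2) yields $Ax-Ay=\sum_{k\ge1}r_k$.

By (2.1), regularity and (3.3),

$$\langle r_k,z-y\rangle\le D_f(z,y)+D_f(y,u_k)\le D_f(z,y)+\kappa^2D_f(y,x).$$

We use this bound for $k\le m$, and (3.4) together with (2.2) for $k>m$. The result is

$$\langle Ax-Ay,z-y\rangle\le m\kappa^2\big(D_f(y,x)+D_f(z,y)\big)+K_42^{-m\eta/2}\big(1+D_f(z,y)\big).$$

It remains to choose an integer $m\le K_5t$ with $K_42^{-m\eta/2}\le e^{-t}$. □

**Theorem 3.3.** *Let $f$ be regular. There is $K=K(f)\ge1$ with the following property. If $(A,B)\in\mathcal P_\mu$, $t\ge\max\{1,\log(1/\mu)\}$ and $\lambda=1/(2Kt)$, then the iterates of Algorithm 3.1 are bounded in terms of $f$ alone, and*

$$D_f(x^*,x_N)\le4D_f(x^*,0)\,e^{-\mu N/(4Kt)}+4\mu^{-1}e^{-t}\qquad\forall N\ge0. \tag{3.5}$$

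*In particular, for a prescribed $N$ with $\sqrt{\mu N}\ge1+2\log(1/\mu)$, the choice $t=\sqrt{\mu N}$ gives*

$$D_f(x^*,x_N)\le4\big(D_f(x^*,0)+1\big)e^{-\sqrt{\mu N}/(4K)}.$$

*Proof.* Put $d_n=D_f(x^*,x_n)$. By regularity and (2.2), there is $R=R(f)\ge1$ such that $D_f(x^*,x)\le4d_0+4$ implies $\|x\|\le R$.

The vector $b_{n+1}=\lambda^{-1}(\xi_n-\nabla f(x_{n+1}))$ belongs to $Bx_{n+1}$, and $-Ax^*\in Bx^*$. Hence

$$f(x_{n+1})-f(x^*)\le\langle\nabla f(x_{n+1}),x_{n+1}-x^*\rangle\le\langle\xi_n+\lambda Ax^*,x_{n+1}-x^*\rangle.$$

By Lemma 2.3 and strong coercivity, there is $R'=R'(f)\ge R$ such that $\|x_{n+1}\|\le R'$ whenever $\lambda\le1$ and $\|x_{n-1}\|,\|x_n\|\le R$. Let $K=K(f,R')$ be given by Lemma 3.2.

We prove (3.5) and $\|x_N\|\le R$ by induction. The case $N=0$ is clear. If $\|x_n\|\le R$ for all $n<N$, then $\|x_N\|\le R'$, so (3.1) applies to all these iterates. Set

$$s_n=D_f(x_n,x_{n-1}),\qquad\chi_n=\lambda\langle Ax_{n-1}-Ax_n,x^*-x_n\rangle,\qquad\Psi_n=\omega^{-1}d_n-\chi_n+\tfrac12s_n.$$

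For $0\le n<N$, the monotonicity of $A+B-\mu\nabla f$ and (2.1) give

$$\begin{aligned}\lambda\mu d_{n+1}&\le\lambda\langle Ax_{n+1}+b_{n+1},x_{n+1}-x^*\rangle\\&=d_n-d_{n+1}-s_{n+1}+\chi_{n+1}-\omega\chi_n+\omega\lambda\langle Ax_{n-1}-Ax_n,x_{n+1}-x_n\rangle.\end{aligned}$$

By (3.1), the last term is at most $\omega(\frac12s_n+\frac12s_{n+1}+\lambda e^{-t})$. Therefore $\Psi_{n+1}\le\omega(\Psi_n+\lambda e^{-t})$. Since $\Psi_0\le2d_0$ and $\omega/(1-\omega)=1/(\lambda\mu)$,

$$\Psi_N\le2\omega^Nd_0+\mu^{-1}e^{-t}.$$

Another application of (3.1) gives $\chi_N\le\frac12(s_N+d_N)+\lambda e^{-t}$, so $\Psi_N\ge\frac12d_N-\lambda e^{-t}$. As $\omega\le e^{-\lambda\mu/2}$, we obtain (3.5). It implies $d_N\le4d_0+4$, and thus $\|x_N\|\le R$. The last assertion follows by substitution. □

We turn to the lower bound. From now on,

$$1<p<\infty,\qquad p\ne2,\qquad q=p/(p-1),\qquad f=\|\cdot\|_p^p/p.$$

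Let $g$ and $b$ be the odd functions on $[-2,2]$ determined by

$$g'(t)=\min\{1,2-|t|\},\qquad b(t)=\begin{cases}t/2,&0\le t\le1,\\ 5t/2-2,&1\le t\le2.\end{cases}$$

For $c,t\in[-2,2]$ put $a(c,t)=g'(t)c+b(t)$. The slopes of $a(c,\cdot)$ lie in $[\frac12,\frac92]$, and $a(c,\pm2)=\pm3$. In particular, $|a|\le3$.

Fix integers $M,k\ge1$, a number $\rho>0$ and nonexpansive maps $T_1,\dots,T_M:\mathbb R^k\to[-2,2]^k$. Let

$$\nu_j=2^{j-1}\ \text{ if }p>2,\qquad\nu_j=2^{M-j}\ \text{ if }p<2,\qquad\nu=(\nu_1\mathbf 1,\dots,\nu_M\mathbf 1).$$

For $x=(x^1,\dots,x^M)\in(\mathbb R^k)^M=\ell_p^{Mk}$, set $c_0=0$ and, for $j=1,\dots,M$,

$$h_j=P_{[-2,2]^k}\Big(\frac{x^j-\mathbf 1}{\rho}\Big),\qquad a_j=a(c_{j-1},h_j),\qquad c_j=T_j\big(c_{j-1}+g(h_j)\big).$$

Finally, define

$$Ax=\rho^2(a_1,\dots,a_M)-\nu. \tag{3.6}$$

The vector $c_j$ accumulates the inputs, so $A$ can amplify a displacement by a factor of order $M$. The constant $\nu$ sends the $M$ components to regions where $f^*$ has different curvatures, and this makes the amplification compatible with (1.2).

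**Lemma 3.4.** *There is $\rho_p>0$, depending only on $p$, such that for $0<\rho\le\rho_p$ the operator (3.6) is monotone and $\lambda A$ is BISM for every $\lambda\in(0,1]$.*

*Proof.* We must show that

$$\langle Ax-Ax',A^f_\lambda x-A^f_\lambda x'\rangle\ge0\qquad(0\le\lambda\le1). \tag{3.7}$$

The case $\lambda=0$ is monotonicity. We write $\Delta$ for the difference between the values of a quantity at $x$ and at $x'$.

*Step 1: reduction to a box.* Let $\hat x$ be the projection of $x$ onto $[1-2\rho,1+2\rho]^{Mk}$. Then $Ax=A\hat x$. Since $\nabla f$ and $\nabla f^*$ act coordinatewise by increasing functions, each coordinate of $A^f_\lambda x-A^f_\lambda\hat x$ has the sign of the same coordinate of $x-\hat x$. If this sign is positive, that coordinate of $Ax$ has its largest possible value, because $a(c,2)=3$. If it is negative, that coordinate has its smallest possible value. Thus

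$$\langle Ax-Ax',A^f_\lambda x-A^f_\lambda\hat x\rangle\ge0,$$

and likewise with $x$ and $x'$ interchanged. It therefore suffices to prove (3.7) in the box, where $x^j=\mathbf 1+\rho h_j$.

*Step 2: monotonicity.* For scalar arguments, integration along a segment gives

$$\Delta a=\bar g\,\Delta c+\bar s\,\Delta t,\qquad\text{with }0\le\bar g\le1,\quad\bar g\,\Delta t=\Delta g,\quad\tfrac12\le\bar s\le\tfrac92. \tag{3.8}$$

Hence $\Delta a\,\Delta t\ge\Delta c\,\Delta g+\frac12(\Delta g)^2$. Summing over the coordinates and using the nonexpansiveness of $T_j$, we find that

$$\langle\Delta a_j,\Delta h_j\rangle\ge\tfrac12|\Delta c_j|^2-\tfrac12|\Delta c_{j-1}|^2.$$

Put $\Sigma_0=0$ and $\Sigma_j=\sum_{l\le j}\langle\Delta a_l,\Delta h_l\rangle$. Then

$$\Sigma_j\ge\tfrac12|\Delta c_j|^2\ge0. \tag{3.9}$$

In particular, $\langle\Delta A,\Delta x\rangle=\rho^3\Sigma_M\ge0$.

Formula (3.8) also gives

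$$\Sigma_j-\Sigma_{j-1}\ge\tfrac14|\Delta h_j|^2-|\Delta c_{j-1}|^2,\qquad|\Delta a_j|\le|\Delta c_{j-1}|+\tfrac92|\Delta h_j|.$$

Combining these estimates with (3.9), we obtain

$$|\Delta h_j|\le2(\Sigma_j+\Sigma_{j-1})^{1/2},\qquad|\Delta a_j|\le11(\Sigma_j+\Sigma_{j-1})^{1/2}. \tag{3.10}$$

*Step 3: the case $0<\lambda\le1$.* In this step $\rho$ is small, and all constants depend only on $p$. Put

$$\Lambda_j=\lambda\nu_j,\qquad W_j=(1+\Lambda_j)^{q-2},\qquad U_j=\Lambda_j(1+\Lambda_j)^{q-3},\qquad W_{M+1}=U_{M+1}=0.$$

The $j$th component of $A^f_\lambda x$ is $Y_j(h_j,a_j)$. Here, for scalars $|h|\le2$ and $|a|\le3$,

$$Y_j(h,a)=w^{q-1},\qquad w=u+\Lambda_j-\lambda\rho^2a,\qquad u=(1+\rho h)^{p-1}.$$

Since $\lambda\le\Lambda_j$, we have $w/u=1+\Lambda_j(1+O(\rho))$. Also $\lambda\le2\Lambda_j/(1+\Lambda_j)$. Using $(p-1)(q-1)=1$, we get

$$\partial_hY_j=\rho(w/u)^{q-2}=\rho W_j+O(\rho^2U_j),\qquad\partial_aY_j=-(q-1)\lambda\rho^2w^{q-2}=O(\rho^2U_j).$$

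The mean value theorem, (3.10) and summation by parts now give

$$\begin{aligned}\rho^{-3}\langle\Delta A,\Delta A^f_\lambda\rangle&\ge\sum_{j=1}^MW_j(\Sigma_j-\Sigma_{j-1})-K\rho\sum_{j=1}^MU_j(\Sigma_j+\Sigma_{j-1})\\&=\sum_{j=1}^M\big[W_j-W_{j+1}-K\rho(U_j+U_{j+1})\big]\Sigma_j.\end{aligned} \tag{3.11}$$

For $j<M$, let $\Lambda=\min\{\Lambda_j,\Lambda_{j+1}\}$. Our ordering of the $\nu_j$ ensures that

$$W_j-W_{j+1}=|q-2|\int_\Lambda^{2\Lambda}(1+t)^{q-3}\,dt\ge c_p(U_j+U_{j+1}),$$

where $c_p>0$ because $q\ne2$. For $j=M$ we have $W_M\ge U_M$. Thus every bracket in (3.11) is nonnegative once $K\rho\le\min\{c_p,1\}$. By (3.9), this proves (3.7). □

**Theorem 3.5.** *Let $E=\ell_p$, $1<p<\infty$, $p\neq2$, and $f=\|\cdot\|^p/p$. There is $K_p>0$ such that for every $\mu\in(0,1]$ there is an operator $B$ with the following property. For every method there is an operator $A$, with $(A,B)\in\mathcal P_\mu$ and with $\lambda A$ BISM for all $\lambda\in(0,1]$, such that with probability at least $9/10$,*

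$$\|x_N-x^*\|\ge\exp\big(-K_p(1+\sqrt{\mu N})\big)\qquad\text{for all }N\ge0. \tag{3.12}$$

*Proof.* Fix $\rho\le\min\{\rho_p,\frac14\}$, depending only on $p$, with $(1+\rho)^p\le7$. We build a random finite-dimensional problem for each integer $m\ge1$ and then take a direct sum. The index $m$ is often suppressed.

*Step 1: embedding a nonexpansive map.* Let $Z=[-1,1]^k$ and let $T:Z\to Z$ be nonexpansive. Let $A_m$ be the operator (3.6) with

$$M=2m,\qquad T_m=T\circ P_Z,\qquad T_j=P_{[-2,2]^k}\quad(j\ne m).$$

Denote its constant vector by $\nu^{(m)}$. Computing $A_mx$ requires just one value of $T$, at the point $z(x)=P_Z(c_{m-1}+g(h_m))$. This point does not depend on $T$.

For $z\in Z$, let $\iota(z)$ have its first $m$ components equal to $\mathbf 1+\rho z/m$ and its last $m$ equal to $\mathbf 1-\rho z/m$. Put $C_m=\iota(Z)$. At $x=\iota(z)$ the recursion gives

$$a_j=\frac{j-1/2}{m}\,z,\qquad a_{m+j}=Tz-\frac{j-1/2}{m}\,z\qquad(1\le j\le m).$$

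Consequently, for $z,z'\in Z$,

$$\big\langle A_m\iota(z)+\nu^{(m)}+\mu\nabla f(\iota(z)),\ \iota(z')-\iota(z)\big\rangle=\rho^3\langle z+\varphi(z)-Tz,\ z'-z\rangle, \tag{3.13}$$

where

$$\varphi(t)=\mu\rho^{-2}\big[(1+\rho t/m)^{p-1}-(1-\rho t/m)^{p-1}\big].$$

The function $\varphi$ is odd and increasing, and $\varphi(t)\le L\mu t/m$ on $[0,1]$ for some $L=L(p)$. Thus the embedding divides the effective modulus of strong monotonicity by $m$.

*Step 2: the choice of $T$.* Put

$$n=\lceil m^2/\mu\rceil,\qquad\vartheta=(1+L\mu/m)^{-1},\qquad\delta=\frac{\vartheta^{2n}}{4n}.$$

Since $n\le2m^2/\mu$, we have $\vartheta^{2n}\ge e^{-4Lm}$. Choose an integer $s\ge80\cdot2^mn^2\delta^{-2}$ and set $k=2ns$. Split $z\in\mathbb R^k$ into groups $z_1,\dots,z_{2n}\in\mathbb R^s$.

Let $\sigma_1,\dots,\sigma_{2n}$ be independent and uniformly distributed in $\{-1,1\}^s$. Define

$$\zeta_i(z)=\frac{\langle z_i,\sigma_i\rangle}{s},\qquad(Tz)_1=\sigma_1,\qquad(Tz)_i=(\zeta_{i-1}(z)-\delta)_+\,\sigma_i\quad(i\ge2).$$

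This map sends $Z$ into $Z$, and it is nonexpansive by the Cauchy–Schwarz inequality.

Define $\tau_i\in[0,1]$ successively by

$$\tau_1+\varphi(\tau_1)=1,\qquad\tau_i+\varphi(\tau_i)=(\tau_{i-1}-\delta)_+.$$

Since $\varphi$ is odd, the point $z^*=(\tau_i\sigma_i)_i$ satisfies $z^*+\varphi(z^*)=Tz^*$. Moreover, $\tau_1\ge\vartheta$ and $\tau_i\ge\vartheta(\tau_{i-1}-\delta)$. Hence $\tau_i\ge\vartheta^i-(i-1)\delta$, and

$$\zeta_i(z^*)-\delta\ge\tfrac12\vartheta^{2n}\ge\tfrac12e^{-4Lm}\qquad(1\le i\le2n). \tag{3.14}$$

*Step 3: the direct sum.* The $m$th problem has dimension $d_m=4mns$. Identify $\ell_p$ with the $\ell_p$-sum of the spaces $\ell_p^{d_m}$, and choose the signs independently for different $m$. Define $t_m>0$ by $t_m^pd_m=8^{-mq}$. Write $x^{[m]}$ for the $m$th block of $x$ divided by $t_m$. Set

$$Ax=\big(t_m^{p-1}A_mx^{[m]}\big)_m,\qquad\bar\nu=\big(t_m^{p-1}\nu^{(m)}\big)_m,\qquad C=\prod_mt_mC_m,\qquad B=N_C+\bar\nu+\mu\nabla f.$$

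The coordinates of $A_mx^{[m]}$ and of $\nu^{(m)}$ are at most $4^m$ in absolute value. Hence $\|Ax\|_q^q$ and $\|\bar\nu\|_q^q$ are at most $\sum_m2^{-mq}\le1$. The closed convex set $C$ lies in the unit ball, because $(1+\rho)^p\sum_m8^{-mq}\le1$.

The gradient $\nabla f$ acts coordinatewise and is homogeneous of degree $p-1$. Lemma 3.4 therefore shows that $A$ is monotone and that $\lambda A$ is BISM for $0<\lambda\le1$.

The operator $B$ does not depend on the signs. It is the subdifferential of a proper lower semicontinuous convex function, so it is maximal monotone. Clearly $B-\mu\nabla f$ is monotone. By (3.13), the point $x^*\in C$ with $(x^*)^{[m]}=\iota(z^*)$ for every $m$ solves (1.1). Thus $(A,B)\in\mathcal P_\mu$ for every choice of signs.

*Step 4: each evaluation reveals one group.* Fix $m$. Condition on the seed and on the signs of all other blocks. For $y=(y^1,\dots,y^{2m})$, put

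$$\bar z(y)=P_Z\big(m(y^1-\mathbf 1)/\rho\big).$$

Consider an auxiliary run of the method. In it, for $0\le l<n$, the answer at $x_l$ is computed after replacing by zero all groups of $T(z(x_l^{[m]}))$ beyond the first $l+1$. By induction, $x_l$ then depends only on $\sigma_1,\dots,\sigma_l$, for $0\le l\le n$.

It follows that each of the variables

$$\zeta_i\big(z(x_l^{[m]})\big),\qquad\zeta_i\big(\bar z(x_l^{[m]})\big)\qquad(0\le l\le n,\ \ l<i\le2n)$$

has mean zero and variance at most $1/s$. There are at most $8n^2$ of them. By Chebyshev's inequality, all are at most $\delta$ outside an event of probability at most $8n^2/(s\delta^2)\le2^{-m}/10$.

Suppose that all are at most $\delta$. Then the groups which we replaced by zero were already zero, so the auxiliary run agrees with the true run up to $x_n$. For $N\le n$, we apply (3.14) and Hölder's inequality to each of the groups $n<i\le2n$ and obtain

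$$\|\bar z(x_N^{[m]})-z^*\|_p\ge\tfrac12(ns)^{1/p}e^{-4Lm}.$$

The map $\bar z$ is $(m/\rho)$-Lipschitz for the $\ell_p$ norms, and $\bar z(\iota(z^*))=z^*$. Therefore

$$\|x_N-x^*\|\ge\frac{\rho t_m}{2m}(ns)^{1/p}e^{-4Lm}=\frac{\rho}{2m}(4m)^{-1/p}\,8^{-mq/p}e^{-4Lm}\ge e^{-K_pm} \tag{3.15}$$

for all $N\le m^2/\mu$, with $K_p$ depending only on $p$.

With probability at least $9/10$, this holds for all $m$ simultaneously. Taking $m=\max\{1,\lceil\sqrt{\mu N}\rceil\}$ gives (3.12). By Fubini's theorem, for some fixed choice of signs the probability with respect to the seed is still at least $9/10$. □

## 4. Applications

### 4.1. Application to oracle complexity

Let $\mathcal N(\mu,\varepsilon)$ be the least $N$ for which some method achieves $\|x_N-x^*\|\le\varepsilon$, with probability at least $1/2$, on every problem in $\mathcal P_\mu$.

**Theorem 4.1.** *Let $E=\ell_p$, $1<p<\infty$, $p\ne2$, and $f=\|\cdot\|^p/p$. There are positive constants $c_p,c_p',\varepsilon_p$ such that*

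$$\frac{c_p}{\mu}\log^2\frac1\varepsilon\le\mathcal N(\mu,\varepsilon)\le\frac{c_p'}{\mu}\log^2\frac1\varepsilon$$

*whenever $0<\mu\le1$ and $0<\varepsilon\le\min\{\mu,\varepsilon_p\}$. The upper bound is achieved by Algorithm 3.1.*

*Proof.* Two events of probabilities at least $1/2$ and $9/10$ intersect. Theorem 3.5 therefore gives $K_p(1+\sqrt{\mu\mathcal N})\ge\log(1/\varepsilon)$, which implies the lower bound for small $\varepsilon$.

For the upper bound, put $r=\max\{2,p\}$. Apply Theorem 3.3 with $t=(r+2)\log(1/\varepsilon)$ and $N=\lceil4Kt^2/\mu\rceil$. Since $\varepsilon\le\mu$, estimates (3.5) and (2.3) give $\|x_N-x^*\|^r\le K'\varepsilon^{r+1}$ with $K'=K'(p)$. This is at most $\varepsilon^r$ for small $\varepsilon$. □

### 4.2. Application to relative Lipschitz continuity

The relative Lipschitz condition of [6] is inequality (3.1) with a fixed factor in place of $Kt$ and without the term $e^{-t}$. The loss in (3.1) cannot be reduced.

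**Corollary 4.2.** *In the setting of Theorem 4.1, and for all sufficiently large $R$, the factor $Kt$ in Lemma 3.2 cannot be replaced by a function $L(t)=o(t)$ independent of $A$.*

*Proof.* Suppose that it can. We may assume that $L(t)\ge1$. Repeat the proof of Theorem 3.3 with $\mu=1$ and $\lambda=1/(2L(t))$. After $N=\lceil4tL(t)\rceil=o(t^2)$ steps, it gives $D_f(x^*,x_N)=O(e^{-t})$ uniformly on $\mathcal P_1$. By (2.3), this contradicts Theorem 3.5 for large $t$. □

## 5. An example

Algorithm 3.1 of [14] has the form

$$\begin{aligned}w_n&=\nabla f^*\big(\nabla f(x_n)+\theta_n(\nabla f(x_n)-\nabla f(x_{n-1}))\big),\\y_n&=J^f_{\lambda_nB}A^f_{\lambda_n}w_n,\\x_{n+1}&=\nabla f^*\big(\alpha_n\nabla f(v)+\beta_n\nabla f(w_n)+\gamma_n\nabla f(y_n)\big).\end{aligned} \tag{5.1}$$

The positive weights $\alpha_n,\beta_n,\gamma_n$ sum to one, and $|\theta_n|\,\|\nabla f(x_n)-\nabla f(x_{n-1})\|\le\epsilon_n$. We allow either sign of $\theta_n$, which covers both directions of momentum compared in [14].

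**Theorem 5.1.** *Let $E=\ell_p^3$, $1<p<\infty$, $p\ne2$, and $f=\|\cdot\|^p/p$. There are a monotone operator $A$, with $\lambda A$ BISM for every $\lambda\in(0,1]$, and a maximal monotone operator $B$, whose domain is a disc $C$ centered at $\mathbf 1$, with the following properties.*

(a) *The only solution of (1.1) is $\mathbf 1$.*

(b) *For every $\tau\in(0,1)$, $v\in E$ and $x_0=x_1\in C\setminus\{\mathbf 1\}$ there is $\delta>0$ such that (5.1) satisfies $\inf_n\|x_n-\mathbf 1\|>0$ whenever*

$$\lambda_n\le1,\qquad\lambda_n\gamma_n\ge\tau,\qquad\alpha_n+\epsilon_n\le\delta\qquad\forall n\geq1.$$

*Proof.* Use (3.6) with $M=3$, $k=1$, $T_j=P_{[-2,2]}$ and a small $\rho\le\rho_p$. Near $\mathbf 1$ we have

$$Ax+\nu=\rho S(x-\mathbf 1),\qquad S=\begin{pmatrix}1/2&0&0\\1&1/2&0\\1&1&1/2\end{pmatrix},\qquad\langle Sh,h\rangle=\tfrac12(h_1+h_2+h_3)^2.$$

Let $H=\mathbf 1^\perp$, $P=P_H$ and $Q=\frac{\rho}{p-1}PS|_H$. The map $Q$ is skew-symmetric on the plane $H$. It is nonzero, since $\langle S(1,-1,0),(0,1,-1)\rangle=\frac12$. Thus $|Qz|=\omega_0|z|$ for some $\omega_0>0$. We choose $\rho$ so that $\omega_0\le1/40$.

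For a small $r>0$, depending only on $p$ and $\rho$, put

$$D=\{z\in H:|z|\le r\},\qquad C=\mathbf 1+D,\qquad B=N_C+\nu.$$

Clearly $\mathbf 1$ is a solution. If $\mathbf 1+z$ is a solution, then $Qz$ is a multiple of $z$. Since $Qz\perp z$, this forces $z=0$, and (a) follows.

To prove (b), put $\Phi(x)=(\nabla f(x)-\mathbf 1)/(p-1)$. Choose $K_0>0$ such that $|\Phi(x)-(x-\mathbf 1)|\le K_0|x-\mathbf 1|^2$ near $\mathbf 1$. For $0<r_0\le r/4$, consider the compact set

$$\mathcal T=\big\{z+s:\ z\in H,\ s\perp H,\ r_0\le|z|\le\tfrac{41}{40}r,\ |s|\le8K_0|z|^2\big\}.$$

Let $\Phi(w)=z+s\in\mathcal T$, and let $\lambda,\gamma\in(0,1]$ satisfy $\lambda\gamma\ge\tau$. Set $y=J^f_{\lambda B}A^f_\lambda w$ and decompose

$$(1-\gamma)\Phi(w)+\gamma\Phi(y)=z^++s^+,\qquad z^+\in H,\ s^+\perp H. \tag{5.2}$$

We claim that this point is interior to $\mathcal T$ if $r_0$ is small. The constants in the $O$-terms below do not depend on $r$, $r_0$, $\lambda$ or $\gamma$.

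We have $w-\mathbf 1=z+O(|z|^2)$. The definition of $y$ therefore gives

$$z-\lambda Qz+O(|z|^2)-P\Phi(y)\in N_D(y-\mathbf 1).$$

Testing this inclusion at $0\in D$ shows that $|y-\mathbf 1|\le2|z|$ for small $r$. The nonexpansiveness of $P_D$ then yields

$$P\Phi(y)=P_D(z-\lambda Qz)+O(|z|^2),\qquad|(I-P)\Phi(y)|\le4K_0|z|^2. \tag{5.3}$$

Also $|P_D(z-\lambda Qz)-z|\le|z|/20$. So, for small $r$, we have $|P\Phi(y)-z|\le|z|/10$ and $|P\Phi(y)|<\frac{41}{40}r$. Hence

$$(1-\gamma/10)|z|\le|z^+|<\tfrac{41}{40}r,\qquad|s^+|\le8K_0(1-\gamma/2)|z|^2<8K_0|z^+|^2.$$

It remains to check that $|z^+|>r_0$. This is clear if $|z|\ge2r_0$. If $|z|\le2r_0$, then $z-\lambda Qz\in D$, and (5.3) gives

$$|z^+|\ge\sqrt{1+\tau^2\omega_0^2}\;|z|-O(|z|^2)>|z|,$$

provided that $r_0$ is small in terms of $\tau$. This proves the claim. By decreasing $r_0$, we also ensure that $\Phi(w_1)=\Phi(x_1)\in\mathcal T$.

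The point (5.2) depends continuously on $(w,\lambda,\gamma)$, which ranges over a compact set. Its distance from the complement of $\mathcal T$ therefore has a positive lower bound. By (5.1), as long as $\Phi(w_n)\in\mathcal T$,

$$\big|\Phi(w_{n+1})-(1-\gamma_n)\Phi(w_n)-\gamma_n\Phi(y_n)\big|\le K_1(\alpha_n+\epsilon_{n+1}),$$

where $K_1$ depends only on $p$ and $v$. For small $\delta$, induction gives $\Phi(w_n)\in\mathcal T$ for all $n$. Finally, $|\Phi(x_n)|\ge r_0-O(\delta)\ge r_0/2$, which proves (b). □

**Remark 5.2.** Fix any $\lambda\in(0,1]$, put $\tau=\lambda/2$, and take

$$\lambda_n=\lambda,\qquad\gamma_n=\tfrac12,\qquad\alpha_n=\frac{\delta}{2n},\qquad\epsilon_n=\frac{\delta}{2n^2}$$

with $\delta<1$ as in (b). All hypotheses of [14, Theorem 3.3] then hold, but its conclusion does not.

The proof in [14] uses the inequality $D_f(x^*,J^f_{\lambda B}A^f_\lambda x)\le D_f(x^*,x)$, drawn from its Proposition 2.10, which is quoted from [12]. In our example, for $x\in C\setminus\{\mathbf 1\}$ near $\mathbf 1$ and $y=J^f_{\lambda B}A^f_\lambda x$, identity (2.1) and the skew-symmetry of $Q$ give

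$$D_f(\mathbf 1,y)=D_f(\mathbf 1,x)+D_f(x,y)>D_f(\mathbf 1,x).$$

## 6. Conclusions

For the kernel $\|\cdot\|^p/p$ on $\ell_p$, $p\neq2$, monotone BISM operators are harder to handle than firmly nonexpansive operators in Hilbert space. Under relative strong monotonicity, the optimal cost of high accuracy has order $\mu^{-1}\log^2(1/\varepsilon)$, and no inertial, anchoring or line search rule can restore a linear rate. Without strong monotonicity, the inertial Halpern forward-backward method can fail already in dimension three.

Our upper bound holds for every regular kernel, whereas the lower bound uses the coordinatewise form of $\nabla f$. We do not know whether the lower bound also holds for $\|\cdot\|_p^2/2$, and we have not determined the best constants in Theorem 4.1.
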